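# On the Kantorovich theorem for weighted means of the Chebyshev and the Halley methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro and Hernández stated a Kantorovich-type theorem for the mean of the Halley and the Chebyshev methods with weights $\alpha$ and $1-\alpha$, where $-15<\alpha<2$. Under their hypotheses, we give a short proof for $0\le\alpha<2$ and a proof by direct error estimates for $-14\le\alpha<0$. For $-15<\alpha<-14$ we assume in addition that the first iterate lies in the domain, and prove every conclusion except the location of that iterate. An example shows that both changes are necessary when $-15<\alpha\le-14.3$.

*Mathematics Subject Classification:* 65J15, 47J25.

*Key words and phrases:* Chebyshev's method, Halley's method, semilocal convergence, error estimates.

## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces, $\Omega\subseteq X$ is open and convex, and $F:\Omega\to Y$ has two Fréchet derivatives. We look for a solution of

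$$F(x)=0. \tag{1}$$

At a point $x$ where the inverses exist, put

$$d=-F'(x)^{-1}F(x),\qquad K=-\tfrac12F'(x)^{-1}F''(x)(d,\cdot),\qquad h=(I-K)^{-1}d .$$

Newton's step is $d$, Chebyshev's is $d+Kd$, and Halley's is $h=d+Kd+K^2h$. Ezquerro and Hernández [3] studied the weighted mean of the last two,

$$y_n=x_n+d_n,\qquad x_{n+1}=y_n+K_nd_n+\alpha K_n^2h_n,\qquad n\ge0, \tag{2}$$

where $d_n,K_n,h_n$ are taken at $x_n$. Earlier results concern Chebyshev's method [1], Halley's method ([2], [7]), and another family joining the two [4].

The main theorem of [3] is stated for $-15<\alpha<2$. Its proof, the only one we know, is written out for $0<\alpha<1$, and the other cases are left to analogy or to the literature.

Our first aim is to simplify that proof. A single Taylor inequality replaces the four-integral representation of $F(x_n)$, the scalar iteration is handled without differentiating it, and three of the hypotheses are merged into one. This gives a short argument for the whole range $0\le\alpha<2$.

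Our second aim is to settle the negative weights, where the analogy breaks down. The majorization claimed in [3, Lemma 2.4] fails for every $\alpha<-3$, and **the theorem as printed is false for $-15<\alpha\le-14.3$**, so it cannot be proved verbatim on the whole interval. We prove it unchanged for $\alpha\ge-14$. For $\alpha<-14$ we prove it with a correction that concerns only $x_1$. The negative weights require a longer argument, in which the same Taylor inequality is applied at the solution.

The majorant principle and the contraction argument used below are classical [5]. Expanding about $y_n$, and the proof of uniqueness, come from [1] and [3]. The formula for Halley's residual is in [6, Lemma 9], where it is credited to Han and Wang. A direct comparison of operator and scalar errors, for Halley's method, is in [6, Theorem 3].

Section 2 contains the theorem and its proof, and Section 3 the counterexample.

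## 2. The convergence theorem and its error estimates

The hypotheses of [3] are the following.

(I) $x_0\in\Omega$, and $F'(x_0)$ has a bounded inverse with $\|F'(x_0)^{-1}\|\le\beta$.

(II) $\|F''(x)\|\le M$ on $\Omega$.

(III) $\|F''(x)-F''(y)\|\le N\|x-y\|$ on $\Omega$.

(IV) $\|F'(x_0)^{-1}F(x_0)\|\le\eta$.

(V) The polynomial $p(t)=\frac k2t^2-\frac t\beta+\frac\eta\beta$ has positive roots $t^*\le t^{**}$, so that $2k\beta\eta\le1$, and

$$k^2\ge\begin{cases}
\frac{3(1-\alpha)}{3-\alpha}M^2+\frac N{3\beta}, & -15<\alpha<-1,\\[2pt]
\frac2{3-\alpha}\left[(2-\alpha)M^2+\frac{2N}{3\beta}\right], & -1\le\alpha<0,\\[2pt]
M^2+\frac N{3\beta}, & \alpha=0,\\[2pt]
\frac4{3(2-\alpha)}\left[(2+\alpha)M^2+\frac{2N}{3\beta}\right], & 0<\alpha<1,\\[2pt]
M^2+\frac{2N}{3\beta}, & \alpha=1,\\[2pt]
\frac2{3(2-\alpha)}\left[3(1+\alpha)M^2+(3+\alpha)\frac N{3\beta}\right], & 1<\alpha<2.
\end{cases}$$

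In every case $M\le k$. Hence $\|K_0\|\le\frac14$, and $x_1$ is defined. Let $t_n$ and $s_n$ be the counterparts of $x_n$ and $y_n$ when (2) is applied to $p$ from $t_0=0$; in particular $s_0=\eta$. Writing $B(x,r)$ for the open ball, set

$$D=\overline{B(y_0,t^*-\eta)}\subseteq\overline{B(x_0,t^*)}.$$

**Theorem 2.1.** *Let $-15<\alpha<2$, and assume* (I)–(V) *and $D\subset\Omega$. If $\alpha<-14$, assume also that $x_1\in\Omega$. Then the sequences* (2) *are well defined and converge to a solution $x^*\in\overline{B(x_0,t^*)}$ of* (1)*. No other solution lies in $B(x_0,t^{**})\cap\Omega$, and*

$$\|x^*-x_n\|\le t^*-t_n,\qquad \|x^*-y_n\|\le t^*-s_n,\qquad n\ge0. \tag{3}$$

*All the points $x_n,y_n$ lie in $\overline{B(x_0,t^*)}$, except possibly $x_1$ when $\alpha<-14$.*

Replacing $F$ by $x\mapsto k\beta F'(x_0)^{-1}F(x/(k\beta))$ multiplies all iterates and radii by $k\beta$, and changes $M,N$ into $M/k$, $N/(\beta k^2)$. So we assume from now on that

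$$F'(x_0)=I,\qquad k=\beta=1,\qquad M\le1,\qquad p(t)=\tfrac12t^2-t+\eta,\qquad 0<\eta\le\tfrac12 .$$

By the Neumann series, if $x\in\Omega$ and $M\|x-x_0\|<1$, then $F'(x)$ is invertible and

$$\|F'(x)^{-1}\|\le\frac1{1-M\|x-x_0\|}. \tag{4}$$

We begin with two lemmas that serve for both signs of $\alpha$. For $0\le t<t^*$ put

$$a=1-t,\quad \rho=t^*-t,\quad \delta=\frac{p(t)}a,\quad \kappa=\frac\delta{2a},\quad \sigma=\frac\kappa{1-\kappa},\quad \omega=\kappa\delta(1+\alpha\sigma).$$

A subscript $n$ refers to $t=t_n$, and we omit it within a single step. Thus $s_n=t_n+\delta$ and $t_{n+1}=s_n+\omega$.

**Lemma 2.2.** *The sequence $t_n$ increases to $t^*$, and $\kappa_n/\rho_n$ increases. Moreover $0<\kappa_n\le\frac14$, $t^*-s_n\ge\kappa_n\rho_n$, and*

$$p(t_{n+1})=\tfrac12\kappa\delta^2(2-\alpha+\alpha\sigma)+\tfrac12\omega^2, \tag{5}$$

$$\rho_{n+1}\ge\tfrac{16}{17}(2-\alpha)\kappa_n^2\rho_n\qquad\text{if }\alpha\le1. \tag{6}$$

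*Proof.* Since $t^*\le1$, the ratio $\xi=\rho/(2a)$ lies in $(0,\frac12]$ and is nonincreasing in $t$. From $0=p(t^*)=p(t)-a\rho+\frac12\rho^2$ we get

$$\delta=(1-\xi)\rho,\qquad \kappa=\xi(1-\xi)\le\tfrac14,\qquad \rho-\delta=\xi\rho\ge\kappa\rho .$$

In particular $\kappa/\rho=(1-\xi)/(2a)$ increases with $t$, and $\rho/2\le\delta/(1-\kappa)\le\rho$. The scalar step can be written as

$$t_{n+1}-t_n=\bigl(1-(1-\alpha)\kappa^2\bigr)\frac\delta{1-\kappa},\qquad\text{or}\qquad \frac{\rho_{n+1}}{\rho_n}=\frac{\xi^2+(1-\alpha)(1-\xi)\kappa^2}{1-\kappa}.$$

As $\alpha<2$, the second formula gives $\rho_{n+1}>0$. As $\alpha>-15$, the first shows that each step removes at least a fixed fraction of $\rho_n$. Hence $t_n\uparrow t^*$.

For fixed $t$, both sides of (6) are affine in $\alpha$. The first formula gives (6) at $\alpha=-15$, and the second gives it at $\alpha=1$. Finally, (5) follows from $p(t_{n+1})=\frac12(\delta+\omega)^2-a\omega$, using $2a\omega=\delta^2(1+\alpha\sigma)$ and $\sigma=\kappa(1+\sigma)$. □

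**Lemma 2.3.** *If $F'(x)$ is invertible and $x$, $y=x+d$ and $y+z$ lie in $\Omega$, then*

$$\|F(y+z)-F'(x)(z-Kd)\|\le\tfrac N6\|d\|^3+M\|z\|\left(\|d\|+\tfrac12\|z\|\right). \tag{7}$$

*Proof.* The vector on the left equals

$$\left[F(y)-\tfrac12F''(x)(d,d)\right]+\int_0^1\bigl(F'(y+\tau z)-F'(x)\bigr)z\,d\tau .$$

The bracket is the remainder of the second-order Taylor expansion at $x$, because $F(x)+F'(x)d=0$. Apply (III) to it and (II) to the integral. □

For nonnegative weights we use (7) with $y+z=x_{n+1}$.

**Lemma 2.4.** *Under the assumptions of Theorem 2.1, let $0\le\alpha<2$. Then, for all $n\ge0$, the points $y_n,x_{n+1}$ are defined and lie in $D$, and*

$$\|F(x_n)\|\le p(t_n),\qquad \|y_n-x_n\|\le s_n-t_n,\qquad \|x_{n+1}-y_n\|\le t_{n+1}-s_n. \tag{8}$$

*Proof.* The first inequality holds for $n=0$. Suppose that it holds for $n$, and that the whole statement holds for smaller indices. Then $\|x_n-x_0\|\le t_n$, so (4) gives

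$$\|d\|\le\delta,\qquad \|K\|\le M\kappa,\qquad \|Kh\|\le M\sigma\delta,\qquad \|x_{n+1}-y_n\|\le M\omega .$$

This proves the other two inequalities, and summing the steps from $y_0$ gives $y_n,x_{n+1}\in D$. It remains to bound $F(x_{n+1})$. We use $\delta\le2\kappa$ and $\sigma\le\frac13$.

If $\alpha\ne1$, comparing coefficients shows that each of the three relevant cases of (V) implies

$$2(1+\alpha)M^2+\tfrac23N\le2-\alpha. \tag{9}$$

For $z=x_{n+1}-y_n$ we have $F'(x_n)(z-Kd)=-\frac\alpha2F''(x_n)(d,Kh)$. So (7), (9) and (5) yield

$$\begin{aligned}\|F(x_{n+1})\|&\le\tfrac\alpha2M^2\sigma\delta^2+\tfrac N6\delta^3+M^2\delta\omega+\tfrac12\omega^2\\&\le\tfrac12\kappa\delta^2\left[(2+\alpha+3\alpha\sigma)M^2+\tfrac23N\right]+\tfrac12\omega^2\le p(t_{n+1}).\end{aligned}$$

If $\alpha=1$, then $x_{n+1}=x_n+h$ and $\frac23N\le1-M^2$. Since $h-d=Kh$,

$$F(x_n)+F'(x_n)h+\tfrac12F''(x_n)(h,h)=\tfrac12F''(x_n)(Kh,h).$$

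Taylor's formula and $\|h\|\le\delta/(1-M\kappa)$ now give

$$\|F(x_{n+1})\|\le\frac{M^2\kappa}2\|h\|^2+\frac N6\|h\|^3\le\frac{\kappa\delta^2}2\,\frac{1-M^3\kappa}{(1-M\kappa)^3}\le\frac{\kappa\delta^2}{2(1-\kappa)^2}=p(t_{n+1}).$$

The third inequality holds because, by the inequality of arithmetic and geometric means, $(1-M^3\kappa)(1-\kappa)^2\le\bigl(1-\frac{M^3+2}3\kappa\bigr)^3\le(1-M\kappa)^3$. □

The next three lemmas are needed only for negative weights. Let $A=-\alpha\in(0,15)$, and let $\mu$ be the largest value of $M$ that (V) allows:

$$\mu^2=\frac{3+A}{2(2+A)}\quad(A\le1),\qquad \mu^2=\frac{3+A}{3(1+A)}\quad(A\ge1).$$

Then $\mu^2$ decreases with $A$, and equals $\frac34,\frac23,\frac38$ at $A=0,1,15$. We have

$$(2+A)M^2+\tfrac23N\le(2+A)\mu^2\le\tfrac12(3+A). \tag{10}$$

For $A\le1$ the first inequality is (V). For $A>1$ it follows on multiplying (V) by $(2+A)\mu^2\ge2$.

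Consider the Catalan series $C=1+qC^2$ and the related series $H$:

$$C(q)=\frac2{1+\sqrt{1-4q}}=1+q+2q^2+5q^3+\cdots,\qquad H(q)=C(q)-1-q+\frac{Aq^2}{1-q}.$$

Then $t^*=\eta C(\eta/2)$ and $\rho_1=\eta H(\eta/2)$. Put

$$q=\tfrac12\mu\eta,\qquad r=\eta C(q)\le t^*,\qquad E=\eta H(q)\le\rho_1,\qquad c=1-\mu r=\sqrt{1-4q},$$

so that $r=\eta+\frac12\mu r^2$. The numbers $r$ and $E$ will bound $\|x^*-x_0\|$ and $\|x^*-x_1\|$. Finally, let $\lambda=\frac13$ if $A\le1$ and $\lambda=1$ if $A>1$, and set

$$b=1-\mu(r+\lambda E),\qquad \ell=\frac{\mu E}{2b},\qquad \theta=\ell(1+\ell).$$

**Lemma 2.5.** *We have $b>0$, $\ell\le\frac16$, $\theta\le\frac45\kappa_1$ and $\max\{\theta,25\theta^2\}\,E\le t^*-r$.*

*Proof.* Everything will follow from two bounds on $Z=\mu cE$:

$$Z\le\tfrac34p(t_1),\qquad (3+\lambda)Z\le2\eta(1-\mu). \tag{11}$$

Let $g=C(q)-1$. Then $q=g/(1+g)^2$ and $c=(1-g)/(1+g)$, and $g<\frac12$ because $q<\frac29$. Thus

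$$cH(q)=(2+g)\frac{g^2(1-g)}{(1+g)^3}+A\,\frac{q^2\sqrt{1-4q}}{1-q}. \tag{12}$$

The first term equals $q^2(2+g)(1-g^2)\le\frac{17}8q^2$, and the second is at most $Aq^2$. As $\frac{17}8\mu<2$, (10) gives $Z\le(2+A)\eta q^2\le\frac18(3+A)\eta^3$. On the other hand, $p(t_1)\ge\frac16(3+A)\eta^3$ by (5). This proves the first bound.

The second bound says that $f=\mu cH(q)/(1-\mu)$ is at most $0.6$ for $A\le1$, and at most $0.5$ for $A>1$. Fix $\eta$ and regard $f$ as a function of $\mu$. On the two ranges, $2+A$ equals $1/(2\mu^2-1)$ and $1+2/(3\mu^2-1)$ respectively. Also

$$H(q)=\frac{(2+A)q^2}{1-q}+3q^3+12q^4+\cdots,\qquad \frac c{1-\mu}=\frac1{\sqrt{1-2\eta\mu}}\left(1+\frac{(1-2\eta)\mu}{1-\mu}\right).$$

So on each range $f$ is a series in integer powers of $\mu$ with nonnegative coefficients, and is therefore convex. It suffices to check $A=0,1,15$.

For these three values, (12) increases with $\eta$. Indeed, the derivative of $g^2(1-g)/(1+g)^3$ has the sign of $1-2g$. The derivative of $q^2\sqrt{1-4q}/(1-q)$ has the sign of $2-11q+6q^2$, which is positive for $q\le1/\sqrt{24}$, and hence when $A\ge1$. We may thus take $\eta=\frac12$, where the three values of $f$ are $0.585\ldots$, $0.473\ldots$ and $0.486\ldots$. This proves (11).

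Now put $\Delta=\sqrt{1-2\eta}$. By (11),

$$bc=\Delta^2+2\eta(1-\mu)-\lambda Z\ge\Delta^2+3Z>0 .$$

Since $a^2=\Delta^2+2p(t)$, we have $1/\kappa_1=4+2\Delta^2/p(t_1)$. Therefore

$$\frac1\ell=\frac{2bc}Z\ge6+\frac43\left(\frac1{\kappa_1}-4\right)\ge1+\frac5{4\kappa_1}.$$

Hence $\ell\le\frac16$ and $\theta\le\ell/(1-\ell)\le\frac45\kappa_1\le\frac15$.

As $\eta$ increases with $A$ fixed, $E/\eta^3$ increases and $b$ decreases, so $\theta/\eta^3$ increases. Comparison with $\eta=\frac12$ gives $\theta\le(2\eta)^3/5$. With $\gamma=(t^*)^2/(2\eta)=(1-\Delta)/(1+\Delta)$, it follows that $\theta\le\eta/2\le\gamma$ and

$$25\theta^2\le(2\eta)^6=\gamma(1+\Delta)^2(1-\Delta^2)^5\le\gamma\,\frac{(1+\Delta)^2}{1+5\Delta^2}\le\frac65\gamma .$$

Subtracting the equations for $t^*$ and $r$ gives $t^*-r\ge\frac12(1-\mu)(t^*)^2+\mu r(t^*-r)$. So, by (11),

$$t^*-r\ge\frac{(1-\mu)\eta\gamma}c\ge\frac{3+\lambda}2\,\mu\gamma E\ge\frac65\gamma E ,$$

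which proves the last assertion. □

**Lemma 2.6.** *Assume* (I)–(V)*, $D\subset\Omega$ and $0<A<15$. Then* (1) *has a solution $x^*$ with $\|x^*-y_0\|\le r-\eta$ and $\|x^*-x_1\|\le E$. Moreover $\|x_1-x_0\|\le r+\lambda E$, and $x_1\in D$ if $A\le14$.*

*Proof.* The map $T(x)=x-F(x)$ satisfies $T(x_0)=y_0$ and $\|T'(x)\|\le M\|x-x_0\|$. On $\overline{B(y_0,r-\eta)}\subseteq D$ it therefore has Lipschitz constant at most $\mu r<1$, and

$$\|T(x)-y_0\|\le\tfrac12Mr^2=\tfrac M\mu(r-\eta). \tag{13}$$

So $T$ has a fixed point $x^*$ in this ball, and $F(x^*)=0$.

At any step of (2), with $z=x^*-y_n$, we have

$$x^*-x_{n+1}=(z-Kd)+AK^2h. \tag{14}$$

For $n=0$ we bound $z-Kd$ by (7) and (13), and use $\|K\|\le Mq/\mu$:

$$\|x^*-x_1\|\le\frac N6\eta^3+\frac{M^2}{\mu^2}\left[\frac\mu2(r^2-\eta^2)+\frac{A\eta q^2}{1-q}\right]=\frac N6\eta^3+\frac{M^2}{\mu^2}E .$$

This is at most $E$, because (10) gives $\frac N6\eta^3\le(1-M^2/\mu^2)(2+A)\eta q^2$, and $(2+A)\eta q^2\le E$.

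Next, (2) gives $\|x_1-y_0\|\le R-\eta$, where

$$R=\eta\left(1+q+\frac{Aq^2}{1-q}\right). \tag{15}$$

We always have $R\le r+E$, and $R\le r$ if $A\le1$. It remains to show that $R\le t^*$ for $1\le A\le14$. Put $v=\eta/t^*\in[\frac12,1)$, so that $q=\mu v(1-v)$. Then $R\le t^*$ is equivalent to

$$Pv^3(1-v)+\mu v\le1,\qquad\text{where } P=(A-1)\mu^2. \tag{16}$$

For $A\ge1$ we have $P=2\mu^2/(3\mu^2-1)-2\mu^2$, whose second derivative in $\mu$ is $4(9\mu^2+1)/(3\mu^2-1)^3-4>0$. So only $A=1$ and $A=14$ need checking, and $P=0$ at $A=1$.

At $A=14$ we have $P<4.912$ and $\mu<0.615$. The function $v^3(1-v)$ is concave on $[\frac12,1]$, so it lies below its tangent $0.128(1.6-v)$ at $v=0.8$. The resulting affine bound for the left side of (16) is less than $1$ at both $v=\frac12$ and $v=1$. □

**Lemma 2.7.** *Under the assumptions of Theorem 2.1, let $\alpha<0$. Then, for all $n\ge1$, the points $y_n,x_{n+1}$ are defined and lie in $D$, $\|x^*-y_n\|\le t^*-s_n$, and*

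$$\|x_n-x_0\|\le r+\lambda E,\qquad \|x^*-x_n\|\le E\rho_n/\rho_1\le\rho_n. \tag{17}$$

*Proof.* For $n=1$, Lemma 2.6 gives (17), and $x_1\in\Omega$ by that lemma or by assumption. Suppose that $x_n\in\Omega$ satisfies (17). Then $\|F'(x_n)^{-1}\|\le1/b$ by (4). Put $\varepsilon=\|x^*-x_n\|\le E$ and $\chi=(1+\ell)\varepsilon/(2b)$. Lemmas 2.2 and 2.5 give

$$\mu\chi\le\theta\rho_n/\rho_1\le\min\left\{\theta,\tfrac45\kappa_n\right\}\le\tfrac15 .$$

By Taylor's formula, the Newton error $z=x^*-y_n$ has norm at most $M\varepsilon^2/(2b)$. Hence

$$\|z\|\le\min\{\ell,M\chi\}\,\varepsilon,\qquad \|d\|\le(1+\ell)\varepsilon=2b\chi\le\tfrac76\varepsilon,\qquad \|K\|\le M\chi,\qquad \|h\|\le\tfrac{35}{24}\varepsilon .$$

In particular $\|z\|\le\kappa_n\rho_n\le t^*-s_n$. Also $\|z\|\le\theta E\le t^*-r$, and since $\|x^*-y_0\|\le r-\eta$, this gives $y_n\in D$.

We can now apply (7) in (14). Using $b\le1$, $\|d\|+\frac12\|z\|\le\frac{13}6b\chi$, and then (10), we obtain

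$$\|x^*-x_{n+1}\|\le\left(\tfrac79N+\tfrac{13}6M^2+\tfrac{35}{24}AM^2\right)\chi^2\varepsilon\le\tfrac{35}{24}(2+A)(\mu\chi)^2\,\varepsilon .$$

The factor multiplying $\varepsilon$ on the right is at most $25\theta^2$, so $x_{n+1}\in D$ by Lemma 2.5. The same factor is at most $\frac{14}{15}(2+A)\kappa_n^2$. This number is at most $(2+A)/17\le\lambda$, and by (6) it is also at most $\rho_{n+1}/\rho_n$. Thus (17) holds for $n+1$. □

*Proof of Theorem 2.1.* If $\alpha\ge0$, then (8) and Lemma 2.2 show that $x_0,y_0,x_1,y_1,\dots$ is a Cauchy sequence. Its limit $x^*\in D$ satisfies $F(x^*)=0$, and summing the remaining steps gives (3). If $\alpha<0$, Lemmas 2.6 and 2.7 give a solution $x^*\in D$ satisfying (3), and convergence follows from Lemma 2.2. In both cases the lemmas locate the iterates as stated.

Let $\zeta\in B(x_0,t^{**})\cap\Omega$ be a solution, and put $S=\int_0^1F'(x^*+\tau(\zeta-x^*))\,d\tau$. Then $S(\zeta-x^*)=0$ and

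$$\|I-S\|\le\tfrac12\left(\|x^*-x_0\|+\|\zeta-x_0\|\right)<\tfrac12(t^*+t^{**})=1 .$$

So $S$ is invertible and $\zeta=x^*$. □

**Remark.** Lemma 2.4 cannot be extended to all negative weights. Take $F(x)=x-\frac12$ on $\mathbb R$, with $x_0=0$, $k=\beta=1$ and $\eta=\frac12$. Then $x_1-x_0=\frac12$, whereas $t_1-t_0=(15+\alpha)/24<\frac12$ for $\alpha<-3$.

## 3. Example

Let $X=Y=\ell^1$, regarded as the Banach algebra of real power series in $u$ with norm $\|\sum a_ju^j\|=\sum|a_j|$. For $\alpha=-A\in(-15,-1)$ and $0<\eta\le\frac12$, take

$$F(x)=x-\eta-\tfrac12\mu\,ux^2,\qquad x_0=0 .$$

Conditions (I)–(V) hold with $k=\beta=1$, $M=\mu$ and $N=0$. Here $d_0=\eta$ and $K_0$ is multiplication by $qu$, so

$$x_1=\eta\Bigl(1+qu-A\sum_{j\ge2}q^ju^j\Bigr).$$

Thus $\|x_1-x_0\|$ is exactly the number $R$ in (15).

Choose $\eta=\frac8{25}$, so that $t^*=\frac25$ and $v=\frac45$. For $14.3\le A<15$ we have $P=\frac{(A-1)(A+3)}{3(A+1)}>5$ and $\mu>0.61$. The left side of (16) then exceeds $5\cdot0.1024+0.61\cdot0.8=1$, and so $R>t^*$.

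With $\Omega=X$, the conclusion $x_1\in\overline{B(x_0,t^*)}$ of [3, Theorem 2.1] is false. With $\Omega=B(0,R)$, which still contains $D$, we have $x_1\notin\Omega$ and the iteration stops. Both provisos in Theorem 2.1 are therefore necessary for $-15<\alpha\le-14.3$.

Since $\eta$ can be chosen freely, the example also gives an exact criterion. For a given $\alpha\in(-15,-14)$, the statement printed in [3] is true if and only if (16) holds for every $v\in[\frac12,1)$. When it does, $x_1\in D$, and that statement follows from Theorem 2.1.
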